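# DISTRIBUTION-FREE OCCUPANCY BOUNDS FOR MARKOV CHAINS AND REGIME SWITCHING MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** How likely can it be that a Markov chain on $m$ states is, at time $n$, in a state that it has visited exactly $r$ times before? We determine the worst case up to absolute constants when $m\ge2$ and $n$ exceeds a constant multiple of $m^2(r+1)$. No mixing or reversibility is assumed. The order is $m^2\sqrt{r+1}/n$ for arbitrary chains, $m\sqrt{(r+1)\min\{m,r+1\}}/n$ for stationary chains, and $m\sqrt{m+r}/n$ for lazy chains. For lazy stationary chains it is $m\sqrt{r+1}/n$, as for independent observations. In the same range of $n$, the underlying bounds for one state extend to each letter of a regime switching model with $m$ regimes, however large its alphabets are.

**Keywords:** occupancy problem, regime switching, Markov chain, anti-concentration.

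## 1. Introduction

Let $X=(X_n)_{n\ge0}$ be a time-homogeneous Markov chain with transition matrix $Q$ on an alphabet $A$ of at most $m$ letters. Set
$$L_n=\sum_{i=0}^{n-1}\mathbf 1\{X_i=X_n\}.$$
The numbers $\mathbf P\{L_n=r\}$ are the expected occupancy probabilities, and $\mathbf P\{L_n=0\}$ is the expected missing mass. For independent and identically distributed (iid) observations, they can be bounded in terms of $m$, $n$ and $r$ alone. Grabchak, Kelbert and Paris (2018, Remark 3.1) set such a bound beside their own bound for Markov chains, which depends on how fast the chain mixes. This comparison suggests a question: *what is the best distribution-free bound on $\mathbf P\{L_n=r\}$ for a Markov chain?*

Call the chain *lazy* if $Q(a,a)\ge1/2$ for all $a$, and *stationary* if the law of $X_0$ is invariant. Define $\kappa=\kappa(m,r)$ for four classes of chains as follows.

| $\kappa$ | stationary start | any start |
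|---|---|---|
| **lazy $Q$** | $\sqrt{r+1}$ | $\sqrt{m+r}$ |
| **any $Q$** | $\sqrt{(r+1)\min\{m,r+1\}}$ | $m\sqrt{r+1}$ |

We show that, for $m\ge2$ and $n\ge C_0m^2(r+1)$, the supremum of $\mathbf P\{L_n=r\}$ over each class is of order $m\kappa/n$. Here $C_0$ and the implied constants are absolute.

In the iid case the order is $m\sqrt{r+1}/n$, by Stirling's formula. Thus a general chain can exceed the iid order by a factor of $m$ for every $r$. For stationary chains the excess grows with $r$ and levels off at $\sqrt m$. For lazy chains it shrinks with $r$ and is gone once $r\ge m$.

### 1.1. Related Work

For the iid theory, see Karlin (1967) and Gnedin, Hansen and Pitman (2007). Finite sample bounds are given in Decrouez, Grabchak and Paris (2018). Grabchak, Kelbert and Paris (2018) extended these to dependent observations. Their explicit bounds involve a minorization condition for a power of $Q$ and the smallest stationary probability, and they apply when $n$ is large in terms of these quantities.

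The closest earlier work is Norris, Peres and Zhai (2017), which treats $r=0$. They show that the first visit to a given state occurs at time $n$ with probability at most $m/n$ in general, at most $1/n$ for a stationary chain, and at most $\sqrt{2m}/n$ for a reversible chain with $n\ge4m+4$. So at $r=0$ three of our upper bounds are theirs, and the fourth is their rate for reversible chains.

Our subject is the dependence on $r$, which does not follow from bounds on first visits. The $(r+1)$-th visit is a first visit for a chain with $m(r+1)$ states that also counts visits. Replacing $m$ by $m(r+1)$ gives $m(r+1)$ where the truth is $m\sqrt{r+1}$. Likewise, it gives $\sqrt{m(r+1)}$ where the truth is $\sqrt{m+r}$.

Nonconcentration of return and hitting times for random walks on graphs is studied by Gurel-Gurevich and Nachmias (2013) and Chiclana (2026). Nakul, Muthukumar and Pananjady (2026) estimate $\mathbf P\{L_n\le r\}$ from data under mixing assumptions. We know of no earlier determination of the worst-case order in $r$.

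Several of our tools come from earlier work. Averaging the Markov property over an intermediate time is the method of Norris, Peres and Zhai. Two of our examples adapt constructions in their paper, one of which they attribute to Kozma and Zeitouni. The proof of Lemma 2.1 is a local version of the martingale argument of Aldous and Shepp (1987). The use of sumsets in Proposition 2.1 follows an idea of Halász (1977).

### 1.2. Regime Switching Model

In the model of Grabchak, Kelbert and Paris, the elements of $A$ are regimes, and regime $a$ carries a distribution $P_a=(p_{a,k})_{k\ge1}$. Given $X$, the variables $K_n$ are independent with laws $P_{X_n}$. One observes $Z_n=(X_n,K_n)$, and the quantity of interest is
$$\mathcal L_n=\sum_{i=0}^{n-1}\mathbf 1\{Z_i=Z_n\}.$$
The alphabet of $Z$ may be infinite. In this setting laziness of $X$ means that regimes tend to persist. We show that the bound for each letter depends on the number of regimes and not on the number of letters.

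### 1.3. Organization

Section 2 contains estimates for absorption times and their random sums. Section 3 treats finite Markov chains, and Section 4 treats the regime switching model. All proofs are in Section 5. The Appendix lists the classical inequalities that we use.

### 1.4. Notation

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Constants with subscripts are absolute and fixed. We put $\bar r=r+1$, and we write $|D|$ for the Lebesgue measure of $D\subset\mathbb R$.

We write $b_{N,p}(j)$ for the binomial probabilities and $\mathrm{po}_t(j)=e^{-t}t^j/j!$ for the Poisson probabilities. Geometric variables take values in $\{1,2,\dots\}$. A sum of $K$ independent geometric variables with parameter $q$ equals $N$ with probability $q\,b_{N-1,q}(K-1)$. A sum of $K$ independent standard exponential variables has density $\mathrm{po}_t(K-1)$ at $t$.

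## 2. Preliminaries

We begin with a bound on maximal transition probabilities.

**Lemma 2.1.** *Let $\mathsf p_u$ be the transition function of a continuous-time Markov chain on at most $m$ states. For every state $x$ and every $t>0$,*
$$\sum_y\ \sup_{t\le u\le2t}\mathsf p_u(x,y)\le11\sqrt m.$$

A random variable is *phase-type of order $m$* if it is the absorption time of a continuous-time chain with at most $m$ transient states. It may have an atom at zero. By the density of such a variable, or of a sum of them, we mean the continuous density on $(0,\infty)$.

**Lemma 2.2.**

1. *If $\tau$ is phase-type of order $m$ with density $g$, then $sg(s)\le C\sqrt m\,\mathbf P\{\tau>s/4\}$ for all $s>0$.*
2. *Let $R$ be the hitting time of a state, or the return time to a state, in an irreducible discrete-time chain on at most $m$ states. Then $t\,\mathbf P\{R=t\}\le2m\,\mathbf P\{R\ge t/2\}$ for all $t\ge1$.*
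3. *For such an $R$ and all real $t\ge C_1m$, we have $\mathbf P\{t\le R\le t+c_1t/\sqrt m\}\le1/2$.*

The next result is the reason why $m$ and $r$ add for lazy chains. When the number of summands is random, sharply timed summands produce many separate peaks. The tallest peak then gains nothing from the number of summands until the peaks merge.

**Proposition 2.1.** *Let $\lambda\ge0$ be bounded and continuous on $(0,\infty)$, with $\int\lambda=\rho<\infty$. Put $\Lambda(s)=\int_s^\infty\lambda$. Assume that, for some $H\ge1$,*
$$s\lambda(s)\le H\Lambda(s/4),\qquad s>0.\tag{2.1}$$
*Then the compound Poisson density $f=e^{-\rho}\sum_{j\ge1}\lambda^{*j}/j!$ satisfies*
$$tf(t)\le C(H+\sqrt\rho),\qquad t>0.$$

**Corollary 2.1.** *Let $\tau_0,\tau_1,\dots$ be independent and phase-type of order $m$, where $\tau_1,\tau_2,\dots$ are positive and identically distributed. Let $J$ be an independent Poisson variable with mean $\rho$. Then the density of $\tau_0+\dots+\tau_J$ at $t>0$ is at most $C\sqrt{m+\rho}/t$.*

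## 3. Finite Markov Chains

Let $T_r(a)$ be the time of the $(r+1)$-th visit to $a$, where a visit at time $0$ counts. Then
$$\mathbf P\{L_n=r\}=\sum_{a\in A}\mathbf P\{T_r(a)=n\}.$$

**Theorem 3.1.** *There are absolute constants $C$ and $C_0\ge10$ with the following property. Let $X$ have at most $m$ states and belong to one of the four classes, and let $r\ge0$. Assume that $n\ge C_0m(r+1)$. For the class with any $Q$ and a stationary start, assume that $n\ge C_0m^2(r+1)$. Then*
$$\max_{a\in A}\mathbf P\{T_r(a)=n\}\le\frac{C\kappa}{n}\qquad\text{and}\qquad\mathbf P\{L_n=r\}\le\frac{Cm\kappa}{n}.$$

**Theorem 3.2.** *Let $m\ge2$, $r\ge0$ and $n\ge10m^2(r+1)$. Each of the four classes contains an irreducible and aperiodic chain on at most $m$ states such that*
$$\mathbf P\{L_n=r\}\ge\frac{cm\kappa}{n}.$$

**Remark 3.1.** Some restriction on $n$ is necessary. The deterministic cycle on $m$ states has $L_{mr}=r$, so the bounds in the second row of the table fail at $n=mr$ when $r$ is large. We do not determine the worst case for $n<C_0m^2(r+1)$.

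## 4. Regime Switching Model

In this section the class, and hence $\kappa$, refers to the underlying chain $X$. The distributions $P_a$ are arbitrary.

**Theorem 4.1.** *Assume that there are at most $m$ regimes and that $n\ge4C_0m^2(r+1)$. In each of the four classes, every letter $z=(a,k)$ satisfies*
$$\mathbf P\{Z_n=z,\ \mathcal L_n=r\}\le\frac{C\kappa}{n}.$$
*If $p_{a,k}\le1/2$ and $X$ is stationary, then this probability is at most $C\sqrt{r+1}/n$ for all $n\ge1$, whether or not $X$ is lazy.*

The order of $\kappa$ cannot be improved, since taking each $P_a$ to be a point mass gives back Section 3. Summing over letters gives bounds in terms of the counting functions $\nu(a,u)=\sum_k\mathbf 1\{p_{a,k}\ge u\}$.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that $\nu(a,u)\le Du^{-\alpha}$ for all $a\in A$ and $u\in(0,1]$, where $\alpha\in[0,1)$. Then*
$$\mathbf P\{\mathcal L_n=r\}\le\frac{D}{1-\alpha}\left(\frac{Cm\kappa}{n}\right)^{1-\alpha}.$$

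The case $\alpha=0$ covers alphabets with at most $D$ letters per regime. In contrast to Corollary 4.1 of Grabchak, Kelbert and Paris, neither the bound nor its range involves mixing constants or stationary probabilities. We do not claim that its dependence on $r$ is optimal for $\alpha>0$.

## 5. Proofs

### 5.1. Proofs for Section 2

**Proof of Lemma 2.1.** Let $K\le m$ be the supremum of the left side over $x$ and $t$, and fix $0<K'<K$. After rescaling time, there are a state $x$ and times $\theta(y)\in[1,2]$ with $\sum_y\mathsf p_{\theta(y)}(x,y)\ge K'$. Let $Y$ be the chain started at $x$, and set
$$h(v,z)=\sum_y\mathsf p_{\theta(y)-v}(z,y),\qquad v\le1/2.$$
The interval $[1-v,2-v]$ is covered by two intervals of the form $[t,2t]$, so $0\le h\le2K$. Since $\sum_y\mathsf p_u(z,y)=1$,
$$\int_{-1}^0h(v,z)\,dv\le2\qquad\text{and}\qquad\int_0^{1/2}h(v,z)\,dv\le\frac32.\tag{5.1}$$
Choose $\delta\in(0,1]$ with $h(-\delta,x)\le2$. For $0\le v\le1/2$, put
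$$V(v)=\sum_{v<s\le v+\delta}\big(h(v,Y_s)-h(v,Y_{s-})\big)^2.$$

We first bound $V$ from above. For $w\in[0,\delta]$, the process $M_s=h(s-w,Y_s)$, $0\le s\le w+1/2$, is a bounded martingale of finite variation. The expected sum of its squared jumps is therefore at most $\mathbf EM_{w+1/2}^2\le2Kh(-w,x)$. Substituting $w=s-v$ and using (5.1) gives
$$\int_0^{1/2}\mathbf EV(v)\,dv\le2K\int_0^\delta h(-w,x)\,dw\le4K.\tag{5.2}$$

For a lower bound, erase the loops from the path of $Y$ on $[v,v+\delta]$. What remains is a sequence of distinct states from $Y_v$ to $Y_{v+\delta}$, whose steps are distinct jumps of the path. Apply the inequality $\xi^{3/2}-\zeta^{3/2}\le\frac32\xi^{1/2}|\xi-\zeta|$ to each step. By the Cauchy–Schwarz inequality,
$$h(v,Y_v)^{3/2}-h(v,Y_{v+\delta})^{3/2}\le\frac32\Big(\sum_zh(v,z)\Big)^{1/2}V(v)^{1/2}.$$
We have $\mathbf Eh(v,Y_v)=h(0,x)\ge K'$ and $\mathbf Eh(v,Y_{v+\delta})=h(-\delta,x)\le2$. Hence the left side has mean at least $K'^{3/2}-2\sqrt{2K}$. Integrating over $v$ and using (5.1), (5.2) and Cauchy–Schwarz, we get
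$$\tfrac12\big(K'^{3/2}-2\sqrt{2K}\big)\le\tfrac32\sqrt{6mK}.$$
Letting $K'\uparrow K$ gives $K\le3\sqrt{6m}+2\sqrt2\le11\sqrt m$. ∎

**Proof of Lemma 2.2.** (1) Let $Y$ be the absorbed chain, and let $g_z$ be the density of $\tau$ when $Y$ starts at the transient state $z$. For $u<s$ we have $g(s)=\sum_z\mathbf P\{Y_u=z\}g_z(s-u)$. Integrate over $u\in[s/2,s]$, and then apply the Markov property at time $s/4$. This gives
$$\frac s2g(s)\le\sum_z\sup_{s/2\le u\le s}\mathbf P\{Y_u=z\}\le\mathbf P\{\tau>s/4\}\max_x\sum_z\sup_{s/4\le u\le3s/4}\mathsf p_u(x,z),$$
where $z$ runs over the transient states. Lemma 2.1, used on two intervals, completes the proof.

(2) The case $t=1$ is trivial. Let $t\ge2$, and let $a$ be the target state. For $\lfloor t/2\rfloor\le s<t$, the Markov property at time $s$ gives
$$\mathbf P\{R=t\}\le\mathbf P\{R\ge t/2\}\sum_z\mathbf P_z\{T_0(a)=t-s\}.$$
Now sum over these values of $s$, of which there are at least $t/2$.

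(3) Give the steps independent standard exponential durations. The total duration $\tau$ of the first $R$ steps is phase-type of order $m$. Given $R\le2t$, Chebyshev's inequality shows that $|\tau-R|\le3\sqrt t$ with probability at least $3/4$. So for $t\ge36$ and $w\le t$, part (1) yields
$$\mathbf P\{t\le R\le t+w\}\le\tfrac43\,\mathbf P\{t-3\sqrt t\le\tau\le t+w+3\sqrt t\}\le C\sqrt m\,(w+\sqrt t)/t.$$
The claim follows for small $c_1$ and large $C_1$. ∎

**Proof of Proposition 2.1.** The assumptions are invariant under rescaling, so we take $t=1$. In the first two steps, fix a measurable $\Xi\subset\mathbb R$ with $0<|\Xi|<\infty$, and put
$$\beta=\frac1{|\Xi|},\qquad\omega(s)=\beta\int_\Xi(1-\cos\xi s)\,d\xi.$$

*Step 1.* We claim that, for $x>0$ and $0<\varepsilon\le10^{-5}\min\{1,(x/\beta)^2\}$,
$$\big|\{s\in[x,2x]:\omega(s)\le\varepsilon\}\big|\le C\varepsilon\beta.\tag{5.3}$$
The function $\omega$ is continuous, and $\sqrt\omega$ is subadditive by Minkowski's inequality. Plancherel's theorem gives $\int(1-\omega)^2\le2\pi\beta$, and hence $|\{\omega\le1/2\}|\le8\pi\beta$.

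Let $D$ be the compact set in (5.3), which we may assume is nonempty. Put $s_0=\min D$ and $j=\lfloor(8\varepsilon)^{-1/2}\rfloor\ge(32\varepsilon)^{-1/2}$. Write $jD$ for the set of sums of $j$ elements of $D$. By subadditivity, $\omega\le4j^2\varepsilon\le1/2$ on the set
$$jD+\{0,s_0,\dots,(j-1)s_0\}.$$
This set contains at least $j$ points from every residue class modulo $s_0$ that meets $jD$. Since $D\subset[s_0,2s_0]$, the image of $D$ in $\mathbb R/s_0\mathbb Z$ has measure $|D|$. By (A.4), the image of $jD$ has measure at least $\min\{j|D|,s_0\}$. Therefore
$$\min\{j^2|D|,\ js_0\}\le8\pi\beta.$$
The assumption on $\varepsilon$ gives $js_0>8\pi\beta$. So $|D|\le8\pi\beta/j^2$, which proves (5.3).

*Step 2.* Let $\Phi(s)=\min\{1,\ (s/\beta)^2,\ s/(H\beta)\}$. We claim that
$$\int\Phi\lambda\le C\int\omega\lambda.\tag{5.4}$$
The function $\Phi$ is nondecreasing and $\Phi(2x)\le4\Phi(x)$. Also, $\Phi(x/2)\le\Phi(x)/2$ for $x\le H\beta$, and $\Phi(x)=1$ for $x\ge H\beta$.

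Let $E=\{s>0:\omega(s)\le\varepsilon_0\Phi(s)\}$, where $\varepsilon_0$ is a small absolute constant. By (5.3), $|E\cap[x,2x]|\le C\varepsilon_0\beta\Phi(x)$. Consequently,
$$H\int_{E\cap[x,2x]}\Phi(s)\frac{ds}s\le C\varepsilon_0\frac{H\beta\,\Phi(x)^2}{x}\le C\varepsilon_0\min\Big\{\Phi(x),\frac{H\beta}x\Big\}.$$
Fix $y>0$ and sum the last minimum over $x=2y,y,y/2,\dots$. The terms with $x\le H\beta$ add up to at most $2\Phi(2y)$. The other terms add up to at most $2$, and they are present only when $\Phi(2y)=1$. Thus, for small enough $\varepsilon_0$,
$$H\int_{E\cap(0,4y]}\Phi(s)\frac{ds}s\le\frac12\Phi(y).$$
By (2.1) and Fubini's theorem,
$$\int_E\Phi\lambda\le H\int_E\Phi(s)\Lambda(s/4)\frac{ds}s\le\frac12\int\Phi\lambda.$$
Outside $E$ we have $\Phi\le\omega/\varepsilon_0$, and (5.4) follows.

*Step 3.* Define
$$\psi(\xi)=\int(1-\cos\xi s)\lambda(s)\,ds,\qquad\Theta=\int(1-e^{-s})\lambda(s)\,ds,\qquad\varphi(s)=se^{-s}\lambda(s).$$
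Then $\varphi$ is bounded and $\int\varphi\le\Theta$. Write $\hat\varphi(\xi)=\int e^{i\xi s}\varphi(s)\,ds$. We claim that, for $u\ge1$,
$$\int_{\{\psi\le u\}}|\hat\varphi|^2\le Cu\,\Theta\,(H+\sqrt\rho).\tag{5.5}$$
It suffices to bound the integral over an arbitrary $\Xi\subset\{\psi\le u\}$ of finite positive measure. For such a set, $\int\omega\lambda\le u$, so $\int\Phi\lambda\le Cu$ by (5.4). This has two consequences.

First, $\Lambda(H\beta/4)\le Cu$. By (2.1), it follows that $\varphi\le CHu$ on $[H\beta,\infty)$.

Second, $s=\beta\sqrt{\Phi(s)}$ on $(0,\beta/H]$, and $s=H\beta\Phi(s)$ on $[\beta/H,H\beta]$. Using Cauchy–Schwarz on the first interval gives
$$\int_0^{H\beta}\varphi\le\int_0^{H\beta}s\lambda(s)\,ds\le C\beta(\sqrt{\rho u}+Hu).$$

Now split $\varphi$ at $H\beta$ and apply Plancherel's theorem to the second piece. We obtain
$$\int_\Xi|\hat\varphi|^2\le\frac2\beta\Big(\int_0^{H\beta}\varphi\Big)^2+4\pi\int_{H\beta}^\infty\varphi^2\le C\Theta(\sqrt{\rho u}+Hu),$$
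which proves (5.5).

*Step 4.* Let $\Pi$ be the compound Poisson law multiplied by $e^{-s}$. Its total mass is $e^{-\Theta}$, and $s\Pi=\varphi*\Pi$. Applying this identity twice gives
$$s^2\Pi=(s\varphi)*\Pi+\varphi*\varphi*\Pi.$$
We evaluate the densities at $s=1$. By (2.1),
$$s\varphi(s)\le Hse^{-s}\Lambda(s/4)\le4H(1-e^{-s/4})\Lambda(s/4)\le4H\Theta.$$
Moreover, $1-e^{-s}\cos x\ge\frac12(1-e^{-s})+\frac14(1-\cos x)$, so $|\hat\Pi|\le e^{-\Theta/2-\psi/4}$. Fourier inversion and (5.5) now give
$$e^{-1}f(1)\le4H\Theta e^{-\Theta}+e^{-\Theta/2}\sum_{u\ge1}e^{-(u-1)/4}\int_{\{\psi\le u\}}|\hat\varphi|^2\le C\Theta e^{-\Theta/2}(H+\sqrt\rho).$$
Since $\Theta e^{-\Theta/2}$ is bounded, the proof is complete. ∎

**Proof of Corollary 2.1.** Let $S=\tau_1+\dots+\tau_J$. If $\tau_0+S=t$, then one of the two summands is at least $t/2$. Hence the density of $\tau_0+S$ at $t$ is at most the sum of the suprema of the two densities on $[t/2,\infty)$. Lemma 2.2(1) bounds the density of $\tau_0$. It also shows that $\rho$ times the density of $\tau_1$ satisfies (2.1) with $H=C\sqrt m$. So Proposition 2.1 bounds the density of $S$. ∎

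### 5.2. Proofs for Section 3

All probabilities under study are continuous in $Q$. Consider the matrix
$$(1-\varepsilon)Q+\varepsilon(I+\mathbf 1\pi)/2.\tag{5.6}$$
In the stationary case, $\pi$ is the initial law and we discard the states of zero mass. Otherwise $\pi$ is uniform. This matrix has positive entries, and the perturbation preserves laziness and stationarity. We may therefore assume irreducibility in the upper bounds and ignore it in the lower bounds.

Fix $a$ and write $T_r=T_r(a)$. Then $T_r=T_0+S_r$, where $S_r=R_1+\dots+R_r$ is a sum of iid copies of the return time $R$, independent of $T_0$. Put
$$g(t)=\mathbf P\{R=t\},\qquad G(t)=\mathbf P\{R\ge t\}.$$

**Lemma 5.1.** *If $r\ge1$ and $n\ge8mr$, then $\mathbf P\{S_r=n\}\le Cm\sqrt r/n$.*

*Proof.* Put $H=2m$, so that $tg(t)\le HG(t/2)$ by Lemma 2.2(2). This settles $r=1$, and we take $r\ge2$. By symmetry, $n\mathbf P\{S_r=n\}=r\mathbf E[R_1;S_r=n]$. The event $R_1\le2H$ accounts for at most half of this quantity, because $2Hr\le n/2$. Hence
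$$\frac n2\mathbf P\{S_r=n\}\le r\sum_{t>2H}tg(t)\,\mathbf P\{S_{r-1}=n-t\}.\tag{5.7}$$
Let $t_0$ be the largest integer with $G(t_0)\ge r^{-1/2}$. The terms with $t>2t_0$ contribute at most $H\sqrt r$ to the right side.

Let $W=\max_{1\le t\le t_0}t\sqrt{G(t)}$, attained at the integer $t_1$, and let $\gamma=\mathbf P\{R>2H\}$. We may assume that $\gamma>0$. Then
$$\sum_{2H<t\le2t_0}tg(t)\le2\,\mathbf E[\min\{R,t_0\};R>2H]\le2\int_0^\infty\min\{\gamma,W^2/t^2\}\,dt=4W\sqrt\gamma.\tag{5.8}$$

Suppose first that $t_1<8H$, so that $W<8H$. Since $g(t)<1/2$ for $t>2H$, we have $1-\max g\ge\gamma/2$. By (A.3), every atom of $S_{r-1}$ is at most $C/\sqrt{r\gamma}$. By (5.8), the remaining terms of (5.7) contribute at most $CH\sqrt r$.

Now suppose that $t_1\ge8H$. The choice of $t_1$ gives $G(t_1/2)\le4G(t_1)$. So the law of $R$ given $R\ge t_1$ has atoms of size at most $4H/t_1\le1/2$.

Let $J$ count the indices $i\le r-1$ with $R_i\ge t_1$. Then $\mathbf EJ=(r-1)G(t_1)\ge\sqrt r/2$, and Chebyshev's inequality gives $\mathbf P\{J<\mathbf EJ/2\}\le8/\sqrt r$. Since $tg(t)\le H$, this event contributes at most $8H\sqrt r$ to (5.7). On its complement, condition on the set of indices counted by $J$ and apply (A.3) to the corresponding summands. For every $u$, this gives
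$$\mathbf P\{S_{r-1}=u,\ J\ge\mathbf EJ/2\}\le\frac{CH}{t_1\sqrt{rG(t_1)}}=\frac{CH}{W\sqrt r}.$$
By (5.8), the contribution to (5.7) is again at most $CH\sqrt r$. ∎

**Proof of Theorem 3.1.** It suffices to prove the first inequality.

*Any $Q$, any start.* We have
$$\mathbf P\{T_r=n\}\le\max_{t\ge n/2}\mathbf P\{T_0=t\}+\max_{t\ge n/2}\mathbf P\{S_r=t\}.$$
Now apply Lemma 2.2(2) and Lemma 5.1.

*Lazy $Q$, any start.* Write $Q=(I+Q')/2$ with $Q'$ stochastic. Each step from a state other than $a$ is idle with probability $1/2$. Otherwise it is active and follows $Q'$.

Exactly $r$ of the steps before time $T_r$ are taken from $a$. Let $J$ be the number of these that leave $a$, so that $J$ is binomial with parameters $r$ and $1-Q(a,a)\le1/2$. The number of active steps taken from outside $a$ before time $T_r$ is
$$N=N_0+N_1+\dots+N_J.$$
The $N_i$ are hitting times of $a$ for $Q'$, independent of each other and of $J$. The variables $N_1,N_2,\dots$ are positive and identically distributed.

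Given $N$, the variable $T_r-r$ is a sum of $N$ geometric variables with parameter $1/2$. Put $t=(n-r-1)/2\ge n/4$. By (A.1),
$$\mathbf P\{T_r=n\}=\tfrac12\,\mathbf E\,b_{n-r-1,1/2}(N-1)\le C\,\mathbf E\,\mathrm{po}_t(N-1),$$
where $N=0$ contributes zero. The last expectation is the density at $t$ of $\tau_0+\dots+\tau_J$, where $\tau_i$ is a sum of $N_i$ standard exponential variables. Each $\tau_i$ is phase-type of order $m$.

By (A.1) again, we may replace $J$ by a Poisson variable of the same mean at the cost of a constant factor. Corollary 2.1 then gives the bound $C\sqrt{m+r}/n$.

*The two stationary classes.* We use the standard identities $\pi_a\mathbf ER=1$ and $\mathbf P\{T_0=t\}=\pi_a\mathbf P\{R>t\}$. With $F_j(u)=\{S_j\le u<S_{j+1}\}$, they give
$$\mathbf P\{T_r=n\}=\pi_a\mathbf P(F_r(n)).\tag{5.9}$$
In particular, Markov's inequality gives, for all $n\ge1$,
$$\sum_{j\le r}\mathbf P\{T_j=n\}=\pi_a\mathbf P\{S_{r+1}>n\}\le\frac{r+1}n.\tag{5.10}$$
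Let $(\sigma,\ell_*)=(1,2)$ if the chain is lazy, and let $(\sigma,\ell_*)=(\sqrt m,\lceil2C_1m\rceil)$ otherwise. In view of (5.10), it remains to prove that $\mathbf P\{T_r=n\}\le C\sigma\sqrt r/n$ for $r\ge2$.

On $F_r(n)$ we have $n<S_{r+1}$. By symmetry among $R_1,\dots,R_r$,
$$n\mathbf P(F_r(n))\le\mathbf ER+r\sum_ttg(t)\,\mathbf P(F_{r-1}(n-t)).\tag{5.11}$$
Conditioning on $R_r$ gives
$$\mathbf P(F_{r-1}(u))=\sum_\ell g(\ell)\,\mathbf P\{u-\ell<S_{r-1}\le u\}.$$

Let $\ell\ge\ell_*$, and put $w=\min\{1,c_1\}\,\ell/(4\sigma)$. A closed interval of length $w$ lies either in $(-\infty,\ell)$ or in $[3\ell/4,\infty)$. In the first case it misses mass at least $G(\ell)$ of the law of $R$. In the second case it has mass at most $1/2$. This follows from $g(1)\ge1/2$ for a lazy chain, and from Lemma 2.2(3) otherwise.

Thus $1-\mathrm{Conc}(R,w)\ge G(\ell)/2$, in the notation of the Appendix. An interval of length $\ell$ is covered by $C\sigma$ intervals of length $w$, so (A.3) gives
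$$\mathbf P\{u-\ell<S_{r-1}\le u\}\le\frac{C\sigma}{\sqrt{rG(\ell)}}.$$
Since $\sum_\ell g(\ell)/\sqrt{G(\ell)}\le2$, it follows that
$$\mathbf P(F_{r-1}(u))\le\frac{C\sigma}{\sqrt r}+B(u),\qquad B(u)=\mathbf P\{u-\ell_*<S_{r-1}\le u\}.$$

For $t\le n/2$, Lemma 5.1 gives $B(n-t)\le C\ell_*m\sqrt r/n$, provided $C_0$ is large enough. For $t>n/2$ we have $tg(t)\le2mG(n/4)\le8m\,\mathbf ER/n$, while $\sum_uB(u)\le\ell_*$. The assumption on $n$ gives $\ell_*mr/n\le C$ in both classes. Therefore
$$\sum_ttg(t)B(n-t)\le C\,\mathbf ER\,\frac{\ell_*m\sqrt r}{n}\le\frac{C\,\mathbf ER}{\sqrt r}.$$
Substituting in (5.11) gives $n\mathbf P(F_r(n))\le C\sigma\sqrt r\,\mathbf ER$. Together with (5.9), this proves the claim. ∎

**Proof of Theorem 3.2.** Put $d=\lfloor m/2\rfloor$. In each example we sum $\mathbf P\{T_r(y)=n\}$ over $d$ designated states $y$. The perturbation (5.6) then makes the example irreducible and aperiodic.

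*Any $Q$, any start.* Let $N=\lfloor n/d\rfloor$ and $q=\bar r/N$. At the times congruent to $n$ modulo $d$, the chain makes an independent choice. It selects each designated state with probability $q$, and one extra state with the remaining probability. Between these times it runs along a fixed path of $d-1$ further states. By (A.2),
$$\mathbf P\{L_n=r\}\ge dq\,b_{N,q}(r)\ge cd^2\sqrt{\bar r}/n.$$

*Lazy $Q$, stationary start.* Let $q=\bar r/(2(n-\bar r))$. For each designated $y$, set $Q(y,y)=1/2$ and $Q(x,y)=q$ for all $x\ne y$. All remaining probability goes to one extra state. This chain is lazy, and $\pi_y\le1/2$.

Given $X_0\ne y$, the variable $T_r(y)-r$ is a sum of $1+J$ geometric variables with parameter $q$, where $J$ is binomial with parameters $r$ and $1/2$. With probability at least $3/4$ we have $|J-r/2|\le\sqrt r$. So (A.2) gives
$$\mathbf P\{L_n=r\}\ge\tfrac12dq\,\mathbf E\,b_{n-\bar r,q}(J)\ge cd\sqrt{\bar r}/n.$$

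*Lazy $Q$, any start.* Given the previous example, it suffices to reach the order $d^{3/2}/n$. The chain first runs along a path of $d$ states, leaving each with probability $q=d/n$ per step. It then enters a directed cycle of $d$ designated states, leaving each with probability $1/2$ per step.

Here $T_r(y)=U'+U$, where $U'$ is a sum of $d$ geometric variables with parameter $q$, and $U$ is independent of $U'$ with $\mathbf EU\le2d\bar r$. Thus $U\le4d\bar r$ with probability at least $1/2$. For $u\le4d\bar r$ we have $d-1/2\le(n-u-1)q\le d$, and (A.2) gives
$$\mathbf P\{U'=n-u\}=q\,b_{n-u-1,q}(d-1)\ge c\sqrt d/n.$$
Summing over $y$ gives the required bound.

*Any $Q$, stationary start.* Take a directed cycle of $2d$ states in which every second state is designated. A designated state is left at once. Every other state is left with probability $q=\bar rd/(n-rd)$ per step. A designated state $y$ has $\pi_y=(d+d/q)^{-1}\ge\bar r/(2n)$.

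Let $B_N$ be the number of successes in the first $N$ trials of a Bernoulli sequence with parameter $q$. The return times can be realized so that $\{S_j\le n\}=\{B_{n-jd}\ge jd\}$ for $j=r,r+1$. Hence
$$F_r(n)\supset\{rd\le B_{n-rd}<\bar rd\}.$$
The variable $B_{n-rd}$ has mean $\bar rd$. Apply (A.2) to the values $\bar rd-i$ with $1\le i\le\min\{d,\sqrt{\bar rd}\}$. This shows that $\mathbf P(F_r(n))\ge c\min\{1,\sqrt{d/\bar r}\}$. By (5.9),
$$\mathbf P\{L_n=r\}\ge cd\sqrt{\bar r\min\{d,\bar r\}}/n.$$
This completes the proof. ∎

### 5.3. Proofs for Section 4

**Proof of Theorem 4.1.** Put $p=p_{a,k}$, which we may assume is positive. Let $\mathcal T_r$ be the time of the $(r+1)$-th occurrence of $z$. We must bound $\mathbf P\{\mathcal T_r=n\}$, and by (5.6) we may again take $X$ to be irreducible.

The process $(X_i,\mathbf 1\{Z_i=z\})$ is a Markov chain on at most $m+1$ states, and it is stationary whenever $X$ is. So Theorem 3.1 settles the two classes with arbitrary $Q$.

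For the other claims, condition on $X$, as in Lemma 4.2 of Grabchak, Kelbert and Paris. This gives
$$\mathbf P\{\mathcal T_r=n\}=\sum_iw_i\,\mathbf P\{T_i(a)=n\},\qquad w_i=p\,b_{i,p}(r).\tag{5.12}$$
The weights $w_i$ are the law of a variable $I$ such that $I+1$ is a sum of $\bar r$ geometric variables with parameter $p$.

*Case 1: $p>1/2$ and $X$ is lazy.* The mean and the variance of $I+1$ are at most $2\bar r$. Theorem 3.1 applies to the terms with $i+1\le n/(C_0m)$. In both lazy classes $\kappa(m,\cdot)$ is concave, so these terms add up to at most $C\kappa(m,r)/n$. By Chebyshev's inequality, the other terms add up to at most $C\bar rm^2/n^2\le C/n$.

*Case 2: $p\le1/2$ and $X$ is stationary.* By (A.1), $w_i\le Cp/\sqrt{\bar r}$ for all $i$. Also, $w_i$ is nonincreasing for $i\ge\lfloor r/p\rfloor$. Hence the nonincreasing majorant $w_i^*=\max_{j\ge i}w_j$ satisfies $\sum_iw_i^*\le C\sqrt{\bar r}$. Summation by parts in (5.12), together with (5.10), gives
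$$\mathbf P\{\mathcal T_r=n\}\le\frac1n\sum_iw_i^*\le\frac{C\sqrt{\bar r}}n.$$

*Case 3: $p\le1/2$ and $X$ is lazy.* We first show that
$$b_{i,p}(r)\le C\sum_j\mathrm{po}_r(j)\,b_{i,p}(j).\tag{5.13}$$
This is trivial if $r=0$ or $r>i$. Otherwise, move $j$ away from $r$ one unit at a time, downward if $r\ge(i+1)p$ and upward if not. Since $p\le1/2$, the $l$-th move multiplies $b_{i,p}(j)$ by at least $(r-l)/(r+l)\ge1-2l/r$. So $b_{i,p}(j)\ge b_{i,p}(r)/2$ for all integers $j$ in at least one of the intervals $[r-\sqrt r/2,r]$ and $[r,r+\sqrt r/2]$. Each of these intervals has mass at least $c$ under $\mathrm{po}_r$, which proves (5.13). By (5.12),
$$\mathbf P\{\mathcal T_r=n\}\le C\sum_j\mathrm{po}_r(j)\,\mathbf P\{\mathcal T_j=n\}.\tag{5.14}$$

Write $Q=(I+Q')/2$ as before, and now declare every step idle or active with equal probabilities. Independently, mark each step with probability $p$. We may realize the event $\{Z_i=z\}$ as the event that $X_i=a$ and the step from time $i$ is marked. Call a step *effective* if it is active or marked. This happens with probability $q=(1+p)/2\in[1/2,3/4]$, whatever the current state.

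Let $N_j$ count the effective steps up to and including the $(j+1)$-th marked step from $a$. Given $N_j$, the variable $\mathcal T_j+1$ is a sum of $N_j$ geometric variables with parameter $q$. So (A.1) gives
$$\mathbf P\{\mathcal T_j=n\}\le C\,\mathbf E\,\mathrm{po}_{nq}(N_j-1).$$
Now run the effective steps in continuous time at rate one. The last expectation is then the density at $nq$ of $\tau_0+\dots+\tau_j$, where the $\tau_i$ are the successive waiting times for marked steps from $a$. After each such step, the state has law $Q(a,\cdot)$, independently of the past. Thus the $\tau_i$ satisfy the assumptions of Corollary 2.1. Combining that corollary with (5.14) gives $\mathbf P\{\mathcal T_r=n\}\le C\sqrt{m+r}/n$. ∎

**Proof of Corollary 4.1.** Put $\mu_a=\mathbf P\{X_n=a\}$, and let $\varepsilon=C\kappa/n$ be the bound in Theorem 4.1. Summing over the regimes with $\mu_a>0$, we get
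$$\mathbf P\{\mathcal L_n=r\}\le\sum_{a,k}\min\{\varepsilon,\mu_ap_{a,k}\}=\sum_a\int_0^\varepsilon\nu(a,u/\mu_a)\,du\le\frac{D\varepsilon^{1-\alpha}}{1-\alpha}\sum_a\mu_a^\alpha.$$
By concavity, the last sum is at most $m^{1-\alpha}$. ∎

## Appendix A. Classical inequalities

The identity $b_{N,p}(j)=\mathrm{po}_{Np}(j)\,\mathrm{po}_{N(1-p)}(N-j)/\mathrm{po}_N(N)$ and Stirling's formula give
$$b_{N,p}(j)\le C\,\mathrm{po}_{Np}(j)\le\frac C{\sqrt{j+1}}\qquad\text{for }p\le3/4.\tag{A.1}$$
Stirling's formula also gives the following local lower bound. If $p\le1/2$, $Np\ge1/2$, $0\le j\le N$ and $|j-Np|\le4\sqrt{Np}$, then
$$b_{N,p}(j)\ge\frac c{\sqrt{Np}}.\tag{A.2}$$

Let $\mathrm{Conc}(\xi,w)=\sup_x\mathbf P\{x\le\xi\le x+w\}$. Kesten (1969) proved that, for iid real random variables and $w>0$,
$$\mathrm{Conc}(\xi_1+\dots+\xi_j,w)\le\frac{C\,\mathrm{Conc}(\xi_1,w)}{\sqrt{j\,(1-\mathrm{Conc}(\xi_1,w))}}.\tag{A.3}$$
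For integer-valued variables, $\mathrm{Conc}(\xi,1/2)$ is the size of the largest atom.

Finally, by Raikov (1939) and Macbeath (1953), nonempty compact subsets $D$ and $D'$ of a circle of length $s_0$ satisfy
$$|D+D'|\ge\min\{|D|+|D'|,\ s_0\}.\tag{A.4}$$

## References

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models* 3, 467–473.

Chiclana, R. (2026). Nonconcentration of hitting times for random walks on graphs. arXiv:2605.17513.

Decrouez, G., Grabchak, M. and Paris, Q. (2018). Finite sample properties of the mean occupancy counts and probabilities. *Bernoulli* 24, 1910–1941.

Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys* 4, 146–171.

Grabchak, M., Kelbert, M. and Paris, Q. (2018). On the occupancy problem for a regime switching model. arXiv:1812.10147.

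Gurel-Gurevich, O. and Nachmias, A. (2013). Nonconcentration of return times. *Annals of Probability* 41, 848–870.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 197–211.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics* 17, 373–401.

Kesten, H. (1969). A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. *Mathematica Scandinavica* 25, 133–144.

Macbeath, A. M. (1953). On measure of sum sets II. The sum-theorem for the torus. *Proceedings of the Cambridge Philosophical Society* 49, 40–43.

Nakul, M., Muthukumar, V. and Pananjady, A. (2026). Next-token functional estimation. arXiv:2609.19529.

Norris, J., Peres, Y. and Zhai, A. (2017). Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing* 26, 603–627.

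Raikov, D. (1939). On the addition of point-sets in the sense of Schnirelmann. *Matematicheskii Sbornik* 5(47), 425–440.
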